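# On Damped Hazard Warnings in Road Networks: How Can Cars Warn Each Other Without Causing More Accidents?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicle-to-vehicle (V2V) hazard warnings can raise the equilibrium frequency of accidents, and the known remedy is to withhold them. We show that their benefit can be separated from this harm on every road network and at every adoption level. We assume that accidents are independent across roads, and that travel times and accident probabilities depend on habitual (average) flow. Each car scores a road by its mean cost plus $\beta$ times the reported deviation from that mean, and shows its driver only the best-scoring route. Following this advice is optimal for every $\beta\in(0,1)$. In every equilibrium, each road's accident probability is within $O(\beta)$ of its level without V2V. Yet the benefit is retained as $\beta\to0$: social cost converges to the least cost that a planner who commands the drivers can achieve while keeping the habitual flow at a no-V2V equilibrium. If every road's risk strictly increases with its flow, this is the best possible without making some road more dangerous. We also characterize the scores that drivers obey in every network, and show that displayed warnings based on each road's own data cannot separate benefit from harm.

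## I. Introduction

A safety technology acts on people who adapt to it. A driver who expects to be warned of hazards takes more risks when no warning appears, and those risks create new hazards. The designer of a warning system therefore influences how often there is something to warn about.

Gould and Brown [1] formalized this feedback on a single road with partial V2V adoption. They showed that warnings can increase the equilibrium accident probability. They also showed that, when the designer chooses what fraction of warnings to display, the safest choice is all or none. Later work added false positives [2] and revised the accident equation [3]. In both [1] and [3], the accident-minimizing response to harmful warnings is silence. Networks and richer signals were left open in [1].

Information is also known to be harmful in routing games [4]. Work on Bayesian persuasion [5] in such games designs recommendations for a given instance with an exogenous state distribution [6], [7]. For V2V systems that distribution is endogenous, and the designer is unlikely to know how it responds to traffic. This leads to our question: how much of the value of hazard information can be delivered without making any road more dangerous, and what must the designer know to deliver it?

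We answer this in a network version of [1], with independent accidents and with costs governed by habitual flow. Our policy uses every report but gives it a small weight $\beta$. Our main result, Theorem 3.2, shows that drivers obey this policy, that its harm is $O(\beta)$, and that its social cost approaches that of the best plan with no-V2V habitual flow. The scores do not use the accident functions or the no-V2V equilibrium. For Lipschitz costs, Theorem 3.5 reaches the same limit through day-to-day adjustment from any initial habit.

Two further results explain the form of the policy. Theorem 3.1 characterizes the scores whose recommendations are obeyed in every network. Theorem 3.6 shows that for displayed road-by-road warnings, including those of [1], the benefit is bounded by the worst-case harm times the mean route length.

Several ingredients have precedents. Saray et al. [8] study drivers who route on blended costs, as a model of ignorance without incentive constraints. Biasing advice toward options that look better in advance resembles pandering [9]. Correlation inequalities under independent priors give incentive compatibility in bandit problems [10]. Decisions with a fixed action distribution are studied in [11], [12]. The condition in Theorem 3.1 is a form of expectation dependence [13]. To our knowledge, the characterization and the network guarantees are new.

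## II. Model and Performance Metrics

### A. Game Setup

There is a unit continuum of drivers and a finite set $E$ of roads. Each of finitely many trips $k$ has mass $\lambda_k>0$ and a nonempty set $\mathcal R_k$ of routes. A route $\pi$ may be any subset of $E$, and we identify it with its indicator vector. The set of flows is $F=\sum_k\lambda_k\,\mathrm{conv}\,\mathcal R_k\subseteq[0,1]^E$.

Given a *habitual flow* $f\in F$, road $e$ has an accident ($\omega_e=1$) with probability $P_e$ and costs each user $c_e$, where

$$P_e=p_e(f_e),\qquad c_e=\ell_e(f_e)+r_e\omega_e. \tag{1}$$

Here $r_e>0$, and $p_e:[0,1]\to[0,1]$ and $\ell_e:[0,1]\to[0,\infty)$ are continuous and nondecreasing. We write $m_e=\ell_e(f_e)+r_ep_e(f_e)$ for the mean cost and $R=\sum_e r_e$.

A fraction $y\in[0,1]$ of each trip has V2V technology. Each day, these cars receive a report $s_e$ on every road, drawn from a finite set with likelihood $q_e(s_e\mid\omega_e)$. Reports may miss accidents or give false alarms, and $q_e$ may depend on $y$. **The pairs $(\omega_e,s_e)$ are independent across roads.**

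Let $\mu_e(s_e;P_e)$ be the posterior accident probability, extended by continuity to $P_e\in\{0,1\}$. It is continuous and nondecreasing in $P_e$. The posterior cost is $z_e=\ell_e(f_e)+r_e\mu_e$.

A *plan* gives the day's flow as

$$X(s)=yX^{\rm v}(s)+(1-y)X^{\rm n},\qquad X^{\rm v}(s),\,X^{\rm n}\in F.$$

An *outcome* is a pair $(X,f)$ with $f=\mathbb E_f[X]$, where $\mathbb E_f$ uses the probabilities (1). Its *social cost* and its *benefit* from information are

$$S=\mathbb E_f[c\cdot X],\qquad \Gamma=m\cdot f-S.$$

The game of [1] has two parallel roads. "Careful" has $\ell=1$ and $p\equiv0$. "Reckless" has $\ell=0$, accident function $p$, and accident cost $1+r$. These are the costs of [1] with the accident indicator added to both actions, which changes no decision and adds $P$ to the social cost.

### B. Signaling Equilibrium

A V2V car shows its driver only a recommended route, drawn from a distribution $\sigma_k(\cdot\mid s)$. Drivers know this rule and the accident probabilities. An *equilibrium* is an outcome in which non-V2V drivers use routes of least mean cost, and V2V drivers use routes of least expected cost given their recommendation. A rule is *obedient* if, for every trip,

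$$\mathbb E\big[\sigma(\pi\mid s)\;c\cdot(\pi'-\pi)\big]\ge0\quad\text{for all routes }\pi,\pi'. \tag{2}$$

Without V2V, the equilibrium flows form the Wardrop set $W$. It is the set of minimizers of the convex potential $B(f)=\sum_e\int_0^{f_e}m_e(u)\,du$ over $F$ [14]. All $f^0\in W$ have the same mean costs $m^0$, hence the same accident probabilities $P^0$. They also have the same social cost $S^0=m^0\cdot f^0$, and

$$m^0\cdot(g-f^0)\ge0\quad\text{for all }g\in F. \tag{3}$$

### C. Research Objectives

Call an outcome *harmless* if $P_e\le P_e^0$ on every road, and *neutral* if $f\in W$. Neutral outcomes have $P=P^0$. Our benchmark is

$$S^*=\min\{S:(X,f)\text{ is a neutral outcome}\}.$$

The minimum exists by compactness. It imposes no incentive constraints: the planner knows the whole game and dictates every route.

**Proposition 2.1.** *If every $p_e$ is strictly increasing, every harmless outcome is neutral.*

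*Proof.* Harmlessness gives $f\le f^0$ coordinatewise. By (3), $m^0_e(f_e-f^0_e)=0$ for every $e$. If $f_e<f_e^0$, then $m_e^0\ge r_ep_e(f^0_e)>0$, a contradiction. ∎

When some options are riskless, warnings can sometimes lower accident probabilities outright, as in [1]. The benchmark $S^*$ does not count such gains.

## III. Our Contributions

### A. Which Scores Do Drivers Obey?

Suppose that each road has a cost $c_e$ and a *score* $w_e$, both nonnegative and finitely valued. A *least-score rule* $\sigma(\pi\mid w)$ recommends only routes that minimize $w\cdot\pi$. It is *monotone* if $\sigma(\pi\mid w)$ is nonincreasing in $w_e$ for $e\in\pi$ and nondecreasing in $w_e$ for $e\notin\pi$.

Monotonicity restricts only how ties are broken. Recommending the first minimizer in a fixed order is monotone. Indeed, if $\pi$ is a minimizer, lowering a score on $\pi$ or raising one off $\pi$ keeps it a minimizer and creates no new ones.

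Call a pair $(c,w)$ *understated* if

$$\mathbb E w=\mathbb E c\quad\text{and}\quad\mathbb E\big[(c-w)\mathbf 1\{w\le t\}\big]\le0\ \text{ for all }t. \tag{4}$$

Such a score is unbiased, and its good news is on average at least as good as announced. A *calibrated* score, meaning $\mathbb E[c\mid w]=w$, satisfies (4) with equality. A *fixed road* has $c=w$ constant.

**Theorem 3.1.**

*(i) If the pairs $(c_e,w_e)$ are independent and understated, every monotone least-score rule on every route set is obedient.*

*(ii) If $(c,w)$ is not understated, there is a series-parallel network of fixed roads and independent copies of $(c,w)$ on which no least-score rule is obedient.*

*Proof.* (i) Write $\sigma=\sigma(\pi\mid w)$. Then

$$\mathbb E[\sigma\,c\cdot(\pi'-\pi)]=\mathbb E[\sigma\,w\cdot(\pi'-\pi)]+\sum_e(\pi'_e-\pi_e)\,\mathbb E[\sigma\,(c_e-w_e)]. \tag{5}$$

The first term is nonnegative because $\sigma>0$ only when $\pi$ has least score.

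On a finite set, a nonincreasing function $h$ is a constant plus a nonnegative combination of indicators $\mathbf 1\{\cdot\le t\}$. Thus (4) gives $\mathbb E[h(w_e)(c_e-w_e)]\le0$. Conditioning on the other roads and using independence,

$$\mathbb E[\sigma\,(c_e-w_e)]\le0\ \text{ if }e\in\pi,\qquad \mathbb E[\sigma\,(c_e-w_e)]\ge0\ \text{ if }e\notin\pi. \tag{6}$$

Hence every term on the right of (5) is nonnegative.

(ii) Summing (2) over $\pi$ shows that following an obedient rule costs no more than always using any one route.

Suppose first that $\mathbb Ec<a<\mathbb Ew$ for some $a$. Put a chain of $N$ copies in parallel with a fixed road of cost $Na$. By the law of large numbers, the fixed road is recommended with probability tending to one. Following costs $Na+o(N)$, while always using the chain costs $N\mathbb Ec$. Obedience fails for large $N$.

Otherwise $\mathbb E[(c-w)\mathbf 1\{w\le t\}]>0$ for some $t$ (take $t$ large if $\mathbb Ew<\mathbb Ec$). We may assume that $t>0$ is not a value of $w$. Form a block from one copy in parallel with a fixed road of cost $t$. The least-score choice in a block has mean score $a_1=\mathbb E\min(w,t)$ and mean cost

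$$a_2=a_1+\mathbb E[(c-w)\mathbf 1\{w\le t\}]>a_1.$$

Put a chain of $N$ blocks in parallel with a fixed road of cost $Na$, where $a_1<a<a_2$. The chain is recommended with probability tending to one, so following costs $Na_2+o(N)>Na$ for large $N$. ∎

### B. Damped Warnings

For $\beta\in(0,1)$, a *$\beta$-damped policy* applies a monotone least-score rule to the scores

$$w_e=m_e+\beta\,(z_e-m_e), \tag{7}$$

evaluated at the current habitual flow. The driver sees the recommended route and not the scores.

These scores are understated. We have $\mathbb E[c_e\mid w_e]=z_e$, and $z_e-w_e=(1-\beta)(z_e-m_e)$ has mean zero and is increasing in $w_e$.

**Theorem 3.2.** *There is a constant $\kappa$, depending only on the route sets, such that the following hold for every game of Section II and every $\beta\in(0,1)$.*

*(i) Every $\beta$-damped policy is obedient at every habitual flow. An equilibrium exists for some monotone tie-breaking.*

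*(ii) In every equilibrium of every $\beta$-damped policy,*

$$r_e\,|P_e-P_e^0|\le\kappa R\beta\quad\text{for all }e, \tag{8}$$

$$S\le S^*+2|E|\kappa R\beta,\qquad \Gamma\ge S^0-S^*-3|E|\kappa R\beta. \tag{9}$$

*No driver's expected cost exceeds its no-V2V value by more than $|E|\kappa R\beta$. On each road, the expected mass of drivers meeting an accident satisfies $\mathbb E[\omega_eX_e]\le P_ef_e$.*

*(iii) Along any sequence of such equilibria with $\beta\to0$, we have $S\to S^*$. Moreover, some obedient rule has an equilibrium with $P=P^0$ and $S=S^*$ exactly.*

*If the routes are the simple paths from one origin to the trips' destinations in a directed graph with $n$ nodes, one may take $\kappa=n$.*

Thus incentive constraints cost nothing relative to the neutral planner. The error bounds are uniform over adoption levels, sensors, and accident functions, however steep or flat.

The mechanism is as follows. For small $\beta$, drivers use only routes that are nearly best on average, so their habits are nearly a Wardrop equilibrium. That equilibrium leaves them indifferent among the routes it uses, and even a small weight on the reports decides among these. Differences of order $\beta$ in mean cost then act as the prices that hold the habitual flow in place.

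We give the proof in Section IV. The next result says when there is anything to gain.

**Proposition 3.3.** *Let $y>0$. Then $S^*<S^0$ if and only if some no-V2V equilibrium sends one trip along two routes that differ on a road whose posterior cost at $P^0$ is nonconstant.*

*Proof.* Given such routes $\pi,\pi'$, let $g(s)=(z-m^0)\cdot(\pi'-\pi)$. It has mean zero and, by independence, positive variance. Let both kinds of driver follow the equilibrium proportions, and then move V2V mass $\eta g(s)$ from $\pi'$ to $\pi$. For small $\eta>0$ this is a neutral outcome with cost $S^0-\eta\,\mathbb Eg^2$.

Conversely, the average route flows of a neutral outcome form a no-V2V equilibrium. If there is no such pair of routes, then on every road either $X_e$ or $z_e$ is almost surely constant. Hence $S=m^0\cdot f=S^0$. ∎

**Example 3.4.** Take the game in Fig. 1 of [1], with $p(d)=0.3d+0.1$, $y=0.9$, detection probability $0.81$, and $r=3$. The posterior after no detection is $\mu=0.19P/(1-0.81P)$. For small $\beta$, the damped equilibrium solves $(1-\beta)P+\beta\mu=1/4$. Its reckless mass is $d=(P-0.1)/0.3$, and $S=1-d+4d\mu$.

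| Policy | $P$ | $S$ | Mass meeting an accident |
|---|---|---|---|
| No warnings | 0.250 | 1.000 | 0.125 |
| Display 40% of warnings | 0.330 | 1.000 | 0.192 |
| Display all warnings | 0.304 | 0.529 | 0.052 |
| Damped, $\beta=0.05$ | 0.260 | 0.600 | 0.033 |
| Damped, $\beta\to0$ | 0.250 | 0.619 | 0.030 |

Among the policies of [1] and [3], silence minimizes $P$ here. The damped limit has the same accident probability, 38% lower social cost, and 76% fewer drivers meeting accidents. In this example it advises caution after every detected accident and also on some days without one.

### C. Day-to-Day Adjustment

In Theorem 3.2(i), the tie-breaking is selected together with the equilibrium, in the manner of [15]. No such selection is needed when habits form over time.

Let $f_1\in F$ be arbitrary. On day $t$, accidents and reports are drawn afresh according to $f_t$. Cars use (7) with $\beta_t=1/\log(t+2)$ and break ties in any fixed order. V2V drivers follow the advice, which is optimal that day by Theorem 3.1. The others use routes of least mean cost. The day's flow $X_t$ updates the habit:

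$$f_{t+1}=f_t+\frac{X_t-f_t}{t+1}.$$

**Theorem 3.5.** *If all $p_e$ and $\ell_e$ are Lipschitz, then $p_e(f_{t,e})\to P^0_e$ for every road along every sample path, and*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[c_t\cdot X_t]\le S^*.$$

The proof is in Section IV.

### D. Limits of Other Designs

A *road-by-road scheme* displays a finitely valued message about each road, generated from its report independently across roads. The message rule may depend on $y$ and on that road's $r_e$, $q_e$, and current values of $\ell_e$ and $P_e$. Displaying a fixed fraction of warnings is an example. A driver who sees the messages minimizes the calibrated scores $w_e=\mathbb E[c_e\mid\text{message}]$.

**Theorem 3.6.** *Suppose a road-by-road scheme guarantees $r_e(P_e-P^0_e)\le\delta$ on every road in every equilibrium of every game, where $\delta\ge0$. Then every equilibrium has $\Gamma\le\delta\sum_ef_e$.*

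*Proof.* Assume $y>0$, since otherwise $\Gamma=0$. We claim that $m_e-w_e\le\delta$ almost surely.

Suppose this fails for a road with current data $(\ell,r,P,q)$ and mean cost $m$. Then $0<P<1$, and we can choose $t$, not a value of $w$, with $\min w<t<m-\delta$. Put this road, with constant $\ell$, in parallel with a fixed road of cost $t$. At accident probability $P$, its flow is $d=y\,\mathbb P(w<t)\in(0,1)$.

Choose a continuous increasing $p$ with $p(0)=0$, $p(d)=P$, and $p(1)=1$. This behavior is then an equilibrium. Since $\ell<t<\ell+r$, the no-V2V equilibrium has $\ell+rP^0=t$. Hence $r(P-P^0)=m-t>\delta$, a contradiction.

Finally, calibration gives $\Gamma=\mathbb E[(m-w)\cdot X]\le\delta\sum_ef_e$. ∎

Damped scores use the same local data. They escape this bound because the car converts them into a route before displaying anything.

**Example 3.7 (independence is needed).** Take three parallel roads with $\ell_1=2f_1$, $\ell_2=1+4f_2$, and $\ell_3=4f_3$. Exactly one of roads 1 and 3 has an accident, each with probability $1/2$ and cost 2. Let $y=1$, with perfect reports.

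Then $W=\{(\tfrac12,\tfrac14,\tfrac14)\}$. The unique optimal neutral plan sends everyone to road 1 when it is clear, and otherwise splits them between roads 2 and 3. A driver sent to road 2 pays 2 and can infer that road 3 would cost 1. No information policy therefore attains $S^*$ in a neutral equilibrium.

**Remark 3.8.** Liu, Brown, and Paarporn [3] replace the accident equation of [1] by $P_e=\mathbb E[p_e(X_e)]$. The two agree for affine $p_e$, so Theorem 3.2 covers both in that case. We do not extend it to their equation for nonlinear $p_e$.

Some restriction is necessary there. If every $p_e$ is strictly increasing and strictly convex, Jensen's inequality and the proof of Proposition 2.1 force a harmless outcome to have $f=f^0$. Equality in Jensen's inequality then makes $X$ constant, so no harmless outcome has any benefit.

## IV. Proofs of Theorems 3.2 and 3.5

We first show that all best responses minimize scores and that an equilibrium exists. We then bound the change in mean costs and compare the policy with the planner.

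**Lemma 4.1.** *In any equilibrium of a damped policy, V2V drivers almost surely use least-score routes, and $\mathbb E[\omega_eX_e]\le P_ef_e$ for every $e$.*

*Proof.* Let $\pi'$ be a best response to a recommendation $\pi$ of positive probability. The left side of (5) is then nonpositive, so all the nonnegative terms on its right vanish. Since the first vanishes, $\pi'$ has least score almost surely whenever $\pi$ is recommended.

By (7),

$$\mathbb E[\sigma(\pi\mid w)(c_e-w_e)]=(1-\beta)\,r_e\,\mathrm{Cov}(\sigma(\pi\mid w),\omega_e).$$

This is nonpositive for $e\in\pi$ by (6), and zero for $e\in\pi'\setminus\pi$. It is therefore nonpositive on every road of $\pi'$. Summing over trips, recommendations, and responses gives $\mathrm{Cov}(X_e,\omega_e)\le0$. ∎

**Lemma 4.2.** *Some $\beta$-damped policy has an equilibrium in which V2V drivers follow their recommendations.*

*Proof.* Order each road's reports by likelihood ratio. Then $w_e$ is nondecreasing in $s_e$ and continuous in $f$. Let $M$ be the polytope of tables $\sigma_k(\pi\mid s)$ that are nonincreasing in $s_e$ for $e\in\pi$ and nondecreasing in $s_e$ for $e\notin\pi$.

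Map each $(f,\sigma,X^{\rm n})\in F\times M\times F$ to the set of triples $(f',\sigma',X^{\rm n\prime})$ such that:

- $f'$ is the $\mathbb E_f$-mean of the plan given by $(\sigma,X^{\rm n})$;
- $\sigma'\in M$ is supported on least-score routes at $f$;
- $X^{\rm n\prime}$ minimizes $m(f)\cdot g$ over $g\in F$.

These sets are convex, and fixed-order tie-breaking shows that they are nonempty. The graph is closed. Kakutani's theorem gives a fixed point.

Replace $\sigma$ by its conditional expectation given $w$. This leaves the mean flow unchanged. The reports are independent and the level sets of each $w_e$ are intervals, so the result is a monotone least-score rule. It is obedient by Theorem 3.1. ∎

If $\pi$ has least score and $\pi'$ is any route of the same trip, then

$$m\cdot(\pi-\pi')\le\beta\,(z-m)\cdot(\pi'-\pi)\le\beta R. \tag{10}$$

The next lemma converts this bound on routes into a bound on each road.

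**Lemma 4.3.** *There is a constant $\kappa$, depending only on the route sets, with the following property. Suppose $f$ is generated by route flows whose used routes have mean cost within $\varepsilon$ of the least for their trip. Then $|m_e(f_e)-m_e^0|\le\kappa\varepsilon$ for all $e$. In a single-origin graph with $n$ nodes, $\kappa=n$ suffices.*

*Proof.* Let $h$ and $h^0$ be route flows generating $f$ and some $f^0\in W$. Put $v=f-f^0$ and $u=m(f)-m^0$. By monotonicity, $u_jv_j\ge0$ for all $j$, and $u_j=0$ if $v_j=0$. Fix $e$ with $u_e\ne0$.

The vector $(h-h^0,v)$ lies in the subspace

$$V=\Big\{(\xi,\nu):\ \sum_{\pi\in\mathcal R_k}\xi_{k\pi}=0\ \text{ for all }k,\quad \nu=\sum_{k,\pi}\xi_{k\pi}\,\pi\Big\}.$$

An *elementary vector* of a subspace is a nonzero vector of minimal support. There are finitely many up to scaling. Every vector of the subspace is a sum of elementary vectors whose nonzero coordinates agree in sign with its own [16].

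Let $\kappa$ be the largest value of $\sum_{k,\pi}\xi_{k\pi}^+/|\nu_j|$ over elementary $(\xi,\nu)\in V$ and roads $j$ with $\nu_j\neq0$, or zero if there are none. Choose an elementary $(\xi,\nu)$ with $\nu_e\ne0$ that agrees in sign with $(h-h^0,v)$. Let $\gamma_{k\pi}$ and $\gamma^0_{k\pi}$ be the excess of a route's mean cost over the least for its trip, at $f$ and $f^0$ respectively. Then

$$|u_e||\nu_e|\le u\cdot\nu=\sum_{k,\pi}\xi_{k\pi}(\gamma_{k\pi}-\gamma^0_{k\pi}).$$

If $\xi_{k\pi}>0$, then $h_{k\pi}>0$, so $\gamma_{k\pi}\le\varepsilon$. If $\xi_{k\pi}<0$, then $h^0_{k\pi}>0$, so $\gamma^0_{k\pi}=0$. All excesses are nonnegative, so the sum is at most $\varepsilon\sum\xi^+_{k\pi}$. Hence $|u_e|\le\kappa\varepsilon$.

In a single-origin graph, $v$ is a circulation. Thus $e$ lies on a cycle of at most $n$ roads that traverses each road $j$ forward if $v_j>0$ and backward if $v_j<0$. Let $\hat m_j,\hat m^0_j\ge0$ be the reduced costs for shortest-path distances from the origin under $m$ and $m^0$. The distances telescope around the cycle, so

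$$|u_e|\le\sum_{j\in\text{cycle}}\mathrm{sgn}(v_j)\,u_j=\sum_{j\in\text{cycle}}\mathrm{sgn}(v_j)(\hat m_j-\hat m_j^0).$$

A forward road lies on a route used by $h$, so $\hat m_j\le\varepsilon$. A backward road lies on a route used by $h^0$, so $\hat m^0_j=0$. The sum is at most $n\varepsilon$. ∎

Fix a neutral outcome $(X^*,f^*)$ of cost $S^*$.

**Lemma 4.4.** *Let $f\in F$ be arbitrary, and write $m=m(f)$. Suppose that in the plan $X$, V2V drivers use least-score routes and the others use routes of least mean cost, both evaluated at $f$. Then*

$$\mathbb E_f[c\cdot X]\le S^*+2\|m-m^0\|_1-\Big(\frac1\beta-1\Big)\,m\cdot(\mathbb E_fX-f^*). \tag{11}$$

*Proof.* We first transfer the planner's solution to the accident probabilities at $f$. Put $\Delta_e=P_e-P^0_e$. The laws of the report under $P_e$ and $P^0_e$ differ by at most $|\Delta_e|$ in total variation. Couple reports $s_e$ and $s^0_e$ with these laws so that they differ with probability at most $|\Delta_e|$, independently across roads.

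Let $D_e=\mu_e(s_e;P_e)-\mu_e(s_e^0;P^0_e)$. Then $\mathbb ED_e=\Delta_e$ and $|D_e|\le1$. When $s_e=s_e^0$, the difference $D_e$ is zero or has the sign of $\Delta_e$. If $\Delta_e\le0$, this gives $\mathbb ED_e^+\le|\Delta_e|$. If $\Delta_e>0$, it gives $\mathbb ED_e^+=\Delta_e+\mathbb ED_e^-\le2\Delta_e$.

Define $X'(s)=\mathbb E[X^*(s^0)\mid s]$. This is a plan by convexity, and $\mathbb E_fX'=f^*$. Since $0\le X^*_e\le1$,

$$\begin{aligned}\mathbb E_f[c\cdot X']&=\mathbb E[z(s)\cdot X^*(s^0)]\\&\le S^*+\sum_e\big(|\ell_e(f_e)-\ell_e(f^*_e)|+2r_e|\Delta_e|\big)\\&\le S^*+2\|m-m^0\|_1.\end{aligned}$$

The last step holds because $\ell_e$ and $p_e$ move in the same direction.

The V2V part of $X$ minimizes $w\cdot g$ over $g\in F$ for almost every report. The non-V2V part minimizes $m\cdot g=\mathbb E_f[w]\cdot g$. Hence $\mathbb E_f[w\cdot X]\le\mathbb E_f[w\cdot X']$, which by (7) reads

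$$(1-\beta)\,m\cdot\mathbb E_fX+\beta\,\mathbb E_f[c\cdot X]\le(1-\beta)\,m\cdot f^*+\beta\,\mathbb E_f[c\cdot X'].$$

Dividing by $\beta$ gives (11). ∎

### Proof of Theorem 3.2

Part (i) follows from Theorem 3.1 and Lemma 4.2.

For (ii), Lemma 4.1 and (10) show that Lemma 4.3 applies with $\varepsilon=\beta R$. Thus

$$r_e|P_e-P_e^0|\le|m_e-m_e^0|\le\kappa R\beta,$$

which is (8). At equilibrium $\mathbb E_fX=f$. Monotonicity and (3) give

$$m\cdot(f-f^*)=(m-m^0)\cdot(f-f^*)+m^0\cdot(f-f^*)\ge0.$$

The last term of (11) may therefore be dropped, which gives the bound on $S$. The bound on $\Gamma$ follows because $m\cdot f\ge m^0\cdot f-\|m-m^0\|_1\ge S^0-\|m-m^0\|_1$.

Any driver can ignore all advice and take a route that is shortest under $m^0$. This costs at most the no-V2V value plus $\|m-m^0\|_1$. The last claim of (ii) is in Lemma 4.1.

For (iii), outcomes form a compact set on which $S$ is continuous. By (10), every limit point as $\beta\to0$ has $f\in W$, and so costs at least $S^*$. Together with (9), this gives $S\to S^*$.

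Finally, take the equilibria of Lemma 4.2 along a subsequence on which $f$, $X^{\rm n}$, and the tables $\sigma_k(\pi\mid s)$ converge. The inequalities (2) and the optimality of $X^{\rm n}$ are preserved in the limit. The limit is a neutral equilibrium of an obedient rule, with cost $S^*$. ∎

### Proof of Theorem 3.5

We use the Frank–Wolfe potential estimate [17]. Write $m_t=m(f_t)$ and $a_t=B(f_t)-B(f^*)\ge0$. Let $L$ be a Lipschitz constant for every $m_e$, and put $K=L|E|/2$. Smoothness gives

$$a_{t+1}\le a_t+\frac{m_t\cdot(X_t-f_t)}{t+1}+\frac K{(t+1)^2}.$$

Convexity gives $a_t\le m_t\cdot(f_t-f^*)$. Combining these,

$$(t+1)a_{t+1}-ta_t\le m_t\cdot(X_t-f^*)+\frac K{t+1}. \tag{12}$$

By (10), $m_t\cdot(X_t-f^*)\le\beta_tR$. Summing (12) shows that $a_t$ is bounded by a deterministic sequence tending to zero. The set $F$ is compact, and $m$ is continuous and equals $m^0$ on the minimizers of $B$. Hence $\|m_t-m^0\|_1\to0$ uniformly over sample paths, which proves the first claim.

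Put $b_t=1/\beta_t-1=\log(t+2)-1>0$. Apply (11) conditionally on the past, and then use (12):

$$\mathbb E[c_t\cdot X_t]\le S^*+2\,\mathbb E\|m_t-m^0\|_1+\frac{Kb_t}{t+1}-b_t\,\mathbb E\big[(t+1)a_{t+1}-ta_t\big].$$

We have $b_1<1$ and $t(b_t-b_{t-1})\le1$. Summation by parts gives

$$-\sum_{t=1}^Tb_t\big[(t+1)a_{t+1}-ta_t\big]\le b_1a_1+\sum_{t=2}^Tt(b_t-b_{t-1})a_t\le\sum_{t=1}^Ta_t.$$

All error terms therefore sum to $o(T)$, which proves the second claim. ∎

## V. Conclusion

When accidents are independent and costs depend on habitual flow, an increase in accidents is an avoidable consequence of hazard information. Damping the reports holds accident probabilities arbitrarily close to their no-V2V levels on any network. In the limit, it delivers all the benefit that a planner could obtain at those habitual flows.

Our results do not cover congestion that responds to the same day's flow, or drivers whose preferences the car does not know. For correlated accidents, Example 3.7 shows that the planner's benchmark can be unattainable, and the best attainable one remains to be found.

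## References

[1] B. T. Gould and P. N. Brown, "On partial adoption of vehicle-to-vehicle communication: When should cars warn each other of hazards?" arXiv:2207.05846, 2022.

[2] B. T. Gould and P. N. Brown, "Information design for vehicle-to-vehicle communication," *Transportation Research Part C*, 2023.

[3] Z. Liu, P. N. Brown, and K. Paarporn, "Adverse effects of V2V adoption on road safety," arXiv:2606.07873, 2026.

[4] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Informational Braess' paradox: The effect of information on traffic congestion," *Operations Research*, 2018.

[5] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, 2011.

[6] Y. Zhu and K. Savla, "Information design in nonatomic routing games with partial participation: Computation and properties," *IEEE Transactions on Control of Network Systems*, 2022.

[7] L. Cianfanelli, A. Ambrogio, and G. Como, "Information design in Bayesian routing games," arXiv:2309.06859, 2023.

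[8] A. Saray, C. Pozderac, A. Josephson, S. Sripadhanallur Natarajan, and B. Skinner, "The benefit of ignorance for traffic through a random congestible network," arXiv:2503.09684, 2025.

[9] Y.-K. Che, W. Dessein, and N. Kartik, "Pandering to persuade," *American Economic Review*, 2013.

[10] M. Sellke and A. Slivkins, "The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity," *Operations Research*, 2023.

[11] L. Doval, R. Eilat, T. Liu, and Y. Zhou, "Revealed information," arXiv:2411.13293, 2024.

[12] D. Bergemann, T. Gan, and Y. Li, "Managing persuasion robustly: The optimality of quota rules," arXiv:2310.10024, 2023.

[13] R. Wright, "Expectation dependence of random variables, with an application in portfolio theory," *Theory and Decision*, 1987.

[14] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.

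[15] L. K. Simon and W. R. Zame, "Discontinuous games and endogenous sharing rules," *Econometrica*, 1990.

[16] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*. University of North Carolina Press, 1969.

[17] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, 1956.
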